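# Trading Samples for Model Queries in Non-parametric Approximate Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel method of Bhat, Farias and Moallemi (2012) approximates an optimal cost-to-go function using $N$ states sampled under the optimal policy. We determine how far its guarantee can be improved by an algorithm that may also inspect the model at $Q$ adaptively chosen states. Suppose that the discount factor is $\alpha\ge 1/2$, that each state has at most $D$ successors, and that the cost-to-go function is uniformly within $\eta$ of a constant plus a function of kernel norm at most $C$. When $\max\{16N^2,D\}\le Q\le D^{1/(1-\alpha)}$ and $D\ge 100\log_2^2Q$, the minimax weighted $\ell_1$-error, over all kernels bounded by one and all finite action spaces, is within universal constant factors of

$$\frac{\eta+C/\sqrt N}{(1-\alpha)\log_D Q}.$$

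A lookahead version of the kernel method attains this rate. The lower bound hides the optimal cost from samples and queries simultaneously, by means of secret sharing. Over a slightly shorter range of $Q$, and up to factors polynomial in $\log N$ and $\log\log Q$, it persists with two actions and three successors. In contrast, if $N\ge 3/(1-\alpha)$ samples come with their optimal actions, then $N$ queries give an error of order $(\eta+C/\sqrt N)/\sqrt{1-\alpha}$.

## 1. Introduction

When a Markov decision process (MDP) is too large to solve, approximate dynamic programming (ADP) estimates its optimal cost-to-go function from a small part of the model. The linear programming approach to ADP does so by imposing Bellman inequalities at sampled states. Its general guarantees assume that these states come from an 'idealized' distribution determined by the optimal policy (de Farias and Van Roy, 2004; Desai et al., 2012).

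Bhat et al. (2012) showed that this assumption supports a dimension-free theory. Their regularized smoothed approximate linear program (RSALP) searches a ball of radius $C$ in a Hilbert space. With $N$ samples and discount factor $\alpha$, its error bound has two main parts:

- A structural error of order $\eta/(1-\alpha)$, where $\eta$ is the best uniform error available in the approximation architecture.
- A sampling error of order $C/((1-\alpha)\sqrt N)$.

The RSALP examines the model only at the sampled states. Yet idealized samples are hard to obtain, whereas costs and transition probabilities can usually be evaluated anywhere. One might therefore hope to improve both terms, and to need far fewer samples, by exploring the model more thoroughly. Three lines of work bear on this question.

**Lower bounds for planning.** A reward hidden deep in an MDP can take exponentially many queries to find (Kearns et al., 2002). This remains so when the optimal value function is linear in known features (Weisz et al., 2021, 2022), or when the model is Lipschitz (Belomestny, 2026). These results give the planner no samples from the optimal policy, and such samples tend to disclose the hidden reward.

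**Learning from an expert.** Amortila et al. (2022) bound the number of expert actions needed to learn a policy with polynomial exploration, in terms of the feature dimension. Viano et al. (2026) show that offline imitation can be hard when only the expert's action-value function is realizable. Both works concern policies, and neither gives the error attainable in approximating the cost-to-go function.

**Policy evaluation.** For a fixed policy, sharp sampling errors and approximation factors are known in several settings (Mou et al., 2020; Duan et al., 2021; Amortila et al., 2023). There the data are observed passively. We will also see that, under idealized sampling, evaluation has a strictly better dependence on the discount factor than control.

This paper studies algorithms that have both idealized samples and adaptive access to the model. Our contributions are the following:

- **The exact trade-off.** With $Q$ queries and at most $D$ successors per state, both terms in the RSALP bound can be divided by $\log_D Q$, and no algorithm does better by more than a constant factor. We prove this for $\alpha\ge1/2$ and $\max\{16N^2,D\}\le Q\le D^{1/(1-\alpha)}$. The lower bound also requires $D\ge100\log_2^2Q$, and uses a number of actions polynomial in $N$ and $D$.

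- **A two-action example.** With two actions and three successors, the lower bound loses only a factor of order $\log_2^2(2N)(\log_2\log_2Q)^2$. This holds when $Q\ge16N^2$ and $\log_2Q\,(\log_2\log_2Q)^2\le1/(1-\alpha)$.

- **The value of observing actions.** If each sample also reveals its optimal action and $N\ge3/(1-\alpha)$, the factor $1/(1-\alpha)$ improves to $1/\sqrt{1-\alpha}$ with no exploration at all.

Section 2 defines the problem and the lookahead procedure. Section 3 states the main result, Theorem 1, and proves its upper bound. Section 4 proves the lower bound. Section 5 treats two actions, Section 6 treats observed actions, and Section 7 lists some remaining questions.

## 2. Formulation

### 2.1. Preliminaries

An MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, costs $g_{x,a}$, transition probabilities $p(x,x',a)$, and a discount factor $\alpha\in(0,1)$. The optimal cost-to-go function $J^*$ is the fixed point of the Bellman operator

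$$(TJ)(x)\triangleq\min_{a\in\mathcal A}\Big[g_{x,a}+\alpha\sum_{x'}p(x,x',a)J(x')\Big].$$

We call $x'$ a *successor* of $x$ if $p(x,x',a)>0$ for some action $a$.

Fix an optimal policy $\mu^*$, with transition matrix $P$, and a distribution $\nu$ on $\mathcal S$. Error is measured by $\|J\|_{1,\nu}\triangleq\sum_x\nu_x|J(x)|$. The idealized distribution is

$$\pi^\top\triangleq(1-\alpha)\nu^\top(I-\alpha P)^{-1}.\tag{1}$$

A kernel bounded by one corresponds to a feature map $\Phi$ from $\mathcal S$ to a Hilbert space $\mathcal H$, with $\|\Phi(x)\|\le1$. We write

$$\tilde J_{\mathbf z,b}(x)\triangleq\langle\Phi(x),\mathbf z\rangle+b.$$

Unmarked logarithms are to base two. The symbol $c$ denotes a positive universal constant, which may change between occurrences. Constants in $O(\cdot)$ are also universal.

### 2.2. Algorithms and Minimax Error

An *instance* is an MDP together with $\Phi$, $\nu$ and $\mu^*$. The class $\mathcal M(\alpha,C,\eta,D)$ consists of the instances with discount factor $\alpha$ in which every state has at most $D$ successors and

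$$\|J^*-\tilde J_{\mathbf z^*,b^*}\|_\infty\le\eta\qquad\text{for some }\|\mathbf z^*\|\le C,\ b^*\in\mathbb R.\tag{2}$$

An *$(N,Q)$-algorithm* knows $\mathcal S,\mathcal A,\Phi,\nu$ and the parameters of the class. It receives $N\ge1$ independent states drawn from $\pi$. It then makes at most $Q$ adaptive queries. A query names any state $x$ and returns $g_{x,a}$ and $p(x,\cdot,a)$ exactly, for every action $a$. The algorithm may randomize, has unlimited computing time, and may output any function $\hat J$.

The minimax error is

$$\mathcal E(N,Q)\triangleq\inf_{\text{$(N,Q)$-algorithms}}\ \sup_{\mathcal M(\alpha,C,\eta,D)}\mathsf E\|J^*-\hat J\|_{1,\nu}.$$

Throughout, we set

$$\rho\triangleq\eta+C/\sqrt N.$$

The RSALP is an $(N,N)$-algorithm. Theorem 1 of Bhat et al. (2012), with a constant Lyapunov function and a fixed confidence level, bounds its error by

$$O\left(\frac1{1-\alpha}\Big(\rho+\frac{(1-\alpha)B+\|g\|_\infty}{\sqrt N}\Big)\right),\tag{3}$$

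where $B\ge|b^*|$ is a supplied bound on the offset.

### 2.3. A Lookahead Procedure

Fix an integer $1\le h\le1/(1-\alpha)$, and define

$$\bar T\triangleq\frac1h\sum_{i=0}^{h-1}T^i,\qquad\kappa\triangleq\frac2{h(1-\alpha)}.$$

The procedure has three steps.

1. Let $\hat\pi$ be the empirical distribution of the idealized samples. Draw $N$ independent states from the known distribution $\nu$, and let $\hat\nu$ be their empirical distribution.

2. Let $J_1=\tilde J_{\mathbf z_1,b_1}$ solve
$$\begin{array}{ll}\text{maximize}&\hat\nu^\top\bar T\tilde J_{\mathbf z,b}-\kappa\,\hat\pi^\top\big(\tilde J_{\mathbf z,b}-T^h\tilde J_{\mathbf z,b}\big)^+\\ \text{subject to}&\|\mathbf z\|\le C,\quad b\in\mathbb R.\end{array}\tag{4}$$

3. Return a function $\hat J=\tilde J_{\mathbf z,b}$ that minimizes $\|\tilde J_{\mathbf z,b}-\bar TJ_1\|_{1,\hat\nu}$ under the same constraints.

Both programs are convex, since $T$ is monotone and concave. The maximum in (4) is attained. Indeed, $\mathbf z$ may be restricted to a finite-dimensional ball. The first term has slope $\kappa(1-\alpha^h)/2$ in $b$, while the penalty vanishes for very negative $b$ and has twice that slope for large $b$.

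Only states within $h-1$ transitions of the $2N$ sampled states need to be queried. For $D\ge2$, there are at most $4ND^{h-1}$ of these.

When $h=1$, program (4) is the idealized RSALP with a sampled objective and a free offset. Multi-step Bellman inequalities appear in Petrik and Zilberstein (2009) and Wang et al. (2015). Efroni et al. (2020) show, in another setting, that lookahead divides approximation error by its depth. The averaged objective $\bar T$ is what allows us to use multi-step constraints while keeping the one-step sampling distribution (1).

## 3. Approximation Guarantees

### 3.1. The Minimax Guarantee

**Theorem 1.** *Let $\alpha\ge1/2$, $D\ge2$, and $\max\{16N^2,D\}\le Q\le D^{1/(1-\alpha)}$.*

*(i) The lookahead procedure, with a suitable depth, shows that*

$$\mathcal E(N,Q)\le310\,\frac{\eta+C/\sqrt N}{(1-\alpha)\log_DQ}.$$

*(ii) If also $D\ge100\log^2Q$, then*

$$\mathcal E(N,Q)\ge c\,\frac{\eta+C/\sqrt N}{(1-\alpha)\log_DQ}.$$

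*The lower bound holds even if $\nu$ is a point mass, all transition probabilities are known in advance, and $|\mathcal A|\le\max\{D,2(16N)^{10}\}$.*

We draw four consequences.

1. **Optimality of the RSALP bound.** Take $Q=D\ge\max\{16N^2,2^{15}\}$. The lower bound becomes $c\rho/(1-\alpha)$. Our hard instances have $\|g\|_\infty\le\rho$ and $(1-\alpha)|b^*|\le3\rho$, so this matches (3). No guarantee that is independent of $D$ and $|\mathcal A|$ can improve the order of either term, even with arbitrarily many queries.

2. **The price of saving samples.** Let $\eta=0$. In the range of part (ii), the condition for error $\epsilon$ to be attainable is, up to a constant factor,
$$N\,(\log_DQ)^2\ge\frac{C^2}{(1-\alpha)^2\epsilon^2}.$$
Using $s$ times fewer samples than the right side therefore takes $D^{\Theta(\sqrt s)}$ queries.

3. **Poor architectures.** Exploration also reduces the structural error, but only by the same logarithmic factor.

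4. **The Gaussian kernel.** Our lower bounds also hold for this kernel, in sufficiently high dimension. Identify the state $x$ with the unit vector
$$\iota(x)=\Big(\Phi(x)/\sqrt2,\ \sqrt{1-\|\Phi(x)\|^2/2}\;\mathbf e_x\Big),$$
where the $\mathbf e_x$ are orthonormal. The power series of the exponential shows that
$$\exp\big(-\|\iota(x)-\iota(x')\|^2/2\big)-\langle\Phi(x),\Phi(x')\rangle/(2e)$$
is positive semi-definite. Passing to the Gaussian kernel thus increases norms by a factor of at most $\sqrt{2e}$.

### 3.2. Proof of Theorem 1(i)

We need a uniform deviation bound that permits an unbounded offset. Its proof is in Appendix A.

**Lemma 1.** *Let $\phi$ be $(\cdot)^+$ or $|\cdot|$. Fix $\psi\colon\mathcal S\to\mathcal H$ with $\|\psi(x)\|\le2$ and $e\colon\mathcal S\to\mathbb R$ with $\|e\|_\infty\le2\eta$. If $\hat\xi$ is the empirical distribution of $N$ independent draws from $\xi$, then for either choice of sign,*

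$$\mathsf E\sup_{\|\mathbf z\|\le2C,\ b\in\mathbb R}\pm(\xi-\hat\xi)^\top\phi\big(\langle\psi,\mathbf z\rangle+e+b\big)\le16\rho.$$

The next argument extends the slack comparison of Desai et al. (2012) and Bhat et al. (2012). Put $f=J_1-J^*$ and

$$u=\frac1h\sum_{i=0}^{h-1}(\alpha P)^if,\qquad s=f-(\alpha P)^hf.$$

Following $\mu^*$ for $i$ steps shows that $T^iJ_1\le J^*+(\alpha P)^if$. Hence

$$\bar TJ_1-J^*\le u,\qquad s\le J_1-T^hJ_1.\tag{5}$$

Moreover, $u=h^{-1}(I-\alpha P)^{-1}s$, and this inverse has non-negative entries. By (1),

$$2\nu^\top u^+\le\kappa\,\pi^\top s^+.\tag{6}$$

By (2), both $u$ and $s$ have the form covered by Lemma 1, with $\mathbf z=\mathbf z_1-\mathbf z^*$ and non-random $\psi$ and $e$. We use the identity $|a|=-a+2a^+$, the inequalities (5) and (6), and two applications of the lemma to obtain

$$\begin{aligned}\mathsf E\|\bar TJ_1-J^*\|_{1,\hat\nu}&\le\mathsf E\big[\hat\nu^\top(J^*-\bar TJ_1)+2\hat\nu^\top u^+\big]\\&\le\mathsf E\big[\hat\nu^\top(J^*-\bar TJ_1)+\kappa\,\pi^\top s^+\big]+32\rho\\&\le\mathsf E\big[\hat\nu^\top(J^*-\bar TJ_1)+\kappa\,\hat\pi^\top(J_1-T^hJ_1)^+\big]+(32+16\kappa)\rho.\end{aligned}$$

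By optimality in (4), the last bracket does not decrease when $J_1$ is replaced by $\tilde J_{\mathbf z^*,b^*}$. Since $T$ is a contraction with fixed point $J^*$, the bracket is then at most $\eta+2\kappa\eta$. Thus

$$\mathsf E\|\bar TJ_1-J^*\|_{1,\hat\nu}\le(33+18\kappa)\rho.$$

Optimality in Step 3 and the triangle inequality give

$$\|\hat J-J^*\|_{1,\hat\nu}\le\eta+2\|\bar TJ_1-J^*\|_{1,\hat\nu}.$$

One more application of Lemma 1 yields

$$\mathsf E\|\hat J-J^*\|_{1,\nu}\le(83+36\kappa)\rho\le\frac{155\rho}{h(1-\alpha)}.$$

Choose $h=\lceil\frac12\log_DQ\rceil$. Then $h\le1/(1-\alpha)$, and the number of queries is at most $4ND^{h-1}\le4N\sqrt Q\le Q$. ■

## 4. The Lower Bound

### 4.1. Overview

We hide one bit that determines the optimal cost, using three devices.

1. A *lock* may contain a reward that $Q$ queries are unlikely to find. Its value function has constant norm, however deeply the reward is hidden. A single sample inside a lock may reveal everything about it.

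2. A *selector* shares the bit among $O(\log(2N))$ locks, so that a limited number of samples reveal nothing. This must account for the fact that the sampling distribution itself depends on the bit.

3. A *restart* repeatedly returns the process to its initial state. This amplifies the difference in optimal cost. The amplification is absorbed by the offset, so it adds nothing to the norm.

The second device uses the ideas of secret sharing (Shamir, 1979) and moment matching (see, e.g., Raskhodnikova et al., 2009). Amplification through repeated visits also appears in Belomestny (2026).

### 4.2. Locks and Selectors

We describe the components in terms of rewards, with an auxiliary discount factor

$$\beta\triangleq1-1/L,\qquad2\le L\le1/(1-\alpha).$$

Thus $\beta\le\alpha$ and $\beta^L\ge1/4$. In this section and the next, 'value' means optimal $\beta$-discounted reward. Actions are duplicated where necessary to give all states the same action space.

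A **lock** is an MDP with fixed transitions, an entrance state, a feature map of norm at most one, and a set $\mathcal K$ of states called *keys*. Its rewards depend on its *status* $\omega\in\mathcal K\cup\{\bot\}$:

- If $\omega=\bot$, the lock is *empty* and all rewards are zero.
- If $\omega\in\mathcal K$, rewards lie in $[0,1]$ and vanish outside the state $\omega$. The value function lies in $[0,1]$ and equals $\langle\Phi,\mathbf z_\omega\rangle$ for some $\mathbf z_\omega$ with $\|\mathbf z_\omega\|^2\le2$. The value at the entrance is a number $v>0$ that does not depend on $\omega$.

We fix an optimal policy for each status.

A **selector of order $t$** consists of at most $4n$ states, with fixed transitions and fixed rewards in $[0,1]$, attached to $n$ copies of a lock. One selector state is its entrance. Locks are entered only through their entrances and are never left.

Let $y\in\{0,1\}^n$ indicate which locks are non-empty. Values at selector states depend only on $y$. The selector comes with two distributions $\mathsf P_0,\mathsf P_1$ for $y$, and with an optimal policy on the selector states for each $y$ in their supports. We require the following.

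- **(S1)** Every polynomial in $y$ of degree at most $2t$ has the same mean under $\mathsf P_0$ and $\mathsf P_1$.
- **(S2)** Starting from the entrance, the expected discounted number of visits to each selector state, and the discounted probability of entering each lock, are affine functions of $y$ on the union of the supports.
- **(S3)** Values at selector states lie in $[0,2]$. The entrance value $W(y)$ has variance at most $\sigma^2$ under each distribution, and $\Delta\triangleq\mathsf E_1W-\mathsf E_0W>0$.

### 4.3. From Components to a Lower Bound

**Proposition 1.** *Let $D\ge3$ and $t=\lceil\log(8N)\rceil$. Suppose we are given a lock with $|\mathcal K|\ge8Q$ and a selector of order $t$, in both of which each state has at most $D-1$ successors. Let*

$$m\ge\max\{6N/t,\ 64\sigma^2/\Delta^2\}$$

*be an integer, and put $\ell=\lceil\log_{D-1}m\rceil$ and $r=\max\{\eta,C/\sqrt{26mn}\}$. Then every $(N,Q)$-algorithm has expected error at least*

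$$\frac3{16}\cdot\frac{r\beta^\ell\Delta}{(1-\alpha)L}$$

*on some member of a family in $\mathcal M(\alpha,C,\eta,D)$. The members share their transitions, their feature map, and a point mass $\nu$. They use no more actions than the components do.*

**Proof.** We may assume that $r>0$.

*Step 1: The auxiliary MDP.* Take $m$ copies of the selector, each with its own locks. Make their entrances the leaves of an uncontrolled tree with zero rewards, root $x_0$, and out-degree at most $D-1$. Use $\lceil m/(D-1)^i\rceil$ nodes at height $i$. All leaves then have depth $\ell$, and there are at most $m+\ell\le2m$ internal nodes. Choose the transition probabilities so that each leaf is reached with probability $1/m$.

If copy $j$ has pattern $y^j$, the value function $V$ lies in $[0,2]$ and

$$V(x_0)=\frac{\beta^\ell}m\sum_{j=1}^mW(y^j).\tag{7}$$

Place the features of different locks in orthogonal subspaces. Give each of the remaining states, of which there are at most $6mn$, its own orthogonal unit feature. Then $V=\langle\Phi,\mathbf z\rangle$ with

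$$\|\mathbf z\|^2\le2mn+4\cdot6mn=26mn.$$

*Step 2: Restarts.* Define an MDP with discount factor $\alpha$ on the same states. Its costs are $-r$ times the rewards. With probability $\beta/\alpha$ it makes the auxiliary transition, and otherwise it moves to $x_0$. Each state has at most $D$ successors. Substitution in Bellman's equation gives

$$J^*=-rV-r\frac{\alpha-\beta}{1-\alpha}V(x_0),\qquad\text{so that}\qquad J^*(x_0)=-\frac{rV(x_0)}{(1-\alpha)L}.\tag{8}$$

The same substitution shows that the two MDPs have the same optimal policies. Let $\mu^*$ be the one specified by the components.

If $r=\eta$, then $J^*$ is within $\eta$ of a constant. Otherwise, $J^*$ is represented exactly with a weight vector of norm at most $C$. In either case (2) holds.

Let $\nu$ be the point mass at $x_0$, and let $P'$ be the auxiliary transition matrix under $\mu^*$. By (1),

$$\pi^\top=(1-\alpha)\nu^\top+\beta\pi^\top P'+(\alpha-\beta)\nu^\top=(1-\beta)\nu^\top+\beta\pi^\top P'.$$

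Hence $\pi$ is the $\beta$-discounted occupancy distribution of the auxiliary MDP.

*Step 3: The samples.* For $\theta\in\{0,1\}$, draw $y^1,\dots,y^m$ independently from $\mathsf P_\theta$. Independently draw a uniform *potential key* for every lock. A non-empty lock takes its potential key as its status.

Let the *view* $Z$ consist of the $N$ sampled states, together with the status of every lock that contains a sample. Let $N_j$ be the number of samples in copy $j$, including its locks.

The $\pi$-probability of an internal node of the tree is constant. By (S2), that of a selector state in copy $j$ is affine in $y^j$. That of a state in a lock of copy $j$ is an affine function of $y^j$, multiplied by a factor that depends only on the state and the status of that lock. Given $y^j$, the probability that lock $i$ has a specified status is $y^j_i/|\mathcal K|$ or $1-y^j_i$. Therefore the probability of any view $\zeta$ has the form

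$$c_\zeta\prod_{j=1}^m\mathsf E_\theta\big[q_{j,\zeta}(y^j)\big],$$

where $q_{j,\zeta}$ is a polynomial of degree at most $2N_j$, and neither $c_\zeta$ nor $q_{j,\zeta}$ depends on $\theta$. By (S1), every view with $\max_jN_j\le t$ is equally likely under the two hypotheses.

Each copy has $\pi$-probability at most $1/m$. Under either hypothesis, the probability that $\max_jN_j>t$ is thus at most

$$m\binom N{t+1}m^{-t-1}\le N\Big(\frac{eN}{mt}\Big)^t\le N2^{-t}\le\frac18.$$

The two laws of $Z$ are consequently within $1/8$ in total variation.

*Step 4: The queries.* Consider a simulated run of the algorithm with the same samples and internal randomness. Answer its queries using the statuses in $Z$, and treat all other locks as empty. This run is determined by $Z$ and the internal randomness.

The real and simulated runs agree unless the simulated run queries the potential key of a lock absent from $Z$. The likelihood of $Z$ does not involve these keys, so they remain uniform conditionally on $Z$. The runs therefore differ with probability at most $Q/|\mathcal K|\le1/8$. It follows that the laws of the real output under the two hypotheses are within $3/8$ in total variation.

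*Step 5: The error.* Let $\Lambda=r\beta^\ell/((1-\alpha)L)$ and $\bar J_\theta=\mathsf E_\theta J^*(x_0)$. By (7) and (8),

$$|\bar J_1-\bar J_0|=\Lambda\Delta,\qquad\mathsf E_\theta|J^*(x_0)-\bar J_\theta|\le\frac{\Lambda\sigma}{\sqrt m}\le\frac{\Lambda\Delta}8.$$

Integrating the triangle inequality over the common part of the two output laws gives

$$\mathsf E_0|\hat J(x_0)-\bar J_0|+\mathsf E_1|\hat J(x_0)-\bar J_1|\ge\tfrac58\Lambda\Delta.$$

For one value of $\theta$, then,

$$\mathsf E_\theta|\hat J(x_0)-J^*(x_0)|\ge\big(\tfrac5{16}-\tfrac18\big)\Lambda\Delta.$$

Some instance in the support of that prior has at least this expected error. ■

### 4.4. Proof of Theorem 1(ii)

It remains to build the components. Write $\operatorname{dist}$ for Hamming distance. Our first lock is a discounted variant of the hidden-target grid of Weisz et al. (2021).

**Lemma 2.** *For all positive integers $d,q$, there is a lock with $q^d$ keys, entrance value $v=\beta^d$, and $dq+1$ actions and successors per state.*

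**Proof.** The states are the words $w\in\{0,\dots,q\}^d$. An action changes at most one coordinate. The entrance is the zero word, and $\mathcal K=\{1,\dots,q\}^d$. With status $\omega\in\mathcal K$, every action at $\omega$ earns $1-\beta$.

It is optimal to move to $\omega$ as quickly as possible and remain there. The value at $w$ is therefore

$$\beta^{\operatorname{dist}(w,\omega)}=\prod_{i=1}^d\big(\beta+(1-\beta)\mathbf 1_{\{w_i=\omega_i\}}\big).$$

The right side is a positive semi-definite kernel with unit diagonal. Take its feature map $\Phi$, and let $\mathbf z_\omega=\Phi(\omega)$. ■

Our first selector uses a code whose small sets of coordinates are uniformly distributed. Such codes play a similar role in property testing (Ben-Sasson et al., 2005).

**Lemma 3.** *For every lock and every $t\ge1$, there is a selector of order $t$ with one state, $n=40t$ locks, at most $2^{10t+1}$ actions, $\Delta=\beta v/10$, and $\sigma=0$.*

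**Proof.** Let $n_0=20t$. The binary entropy of $1/10$ is less than $0.47$, so

$$\sum_{i\le2t}\binom{n_0}i\le2^{0.47n_0}.\tag{9}$$

Choose vectors $u_1,\dots,u_{n_0}\in\mathbb F_2^{n_0/2}$ successively, each avoiding all sums of at most $2t-1$ earlier vectors. This is possible by (9), and any $2t$ of the vectors are linearly independent. Define

$$\mathcal C_0=\big\{(u_1^\top w,\dots,u_{n_0}^\top w):w\in\mathbb F_2^{n_0/2}\big\}.$$

By (9), the Hamming balls of radius $2t$ around $\mathcal C_0$ contain at most $2^{0.97n_0}$ words in total. Hence some coset $\mathcal C_1$ of $\mathcal C_0$ is at distance greater than $n_0/10$ from $\mathcal C_0$. For a uniform word of either set, any $2t$ coordinates are independent fair bits.

Index the locks by pairs $(i,j)\in\{1,\dots,n_0\}\times\{0,1\}$. The actions at the selector state are the words $a\in\mathcal C_0\cup\mathcal C_1$. Action $a$ earns $\beta v/10$ if $a\in\mathcal C_1$, and zero otherwise. It leads to lock $(i,a_i)$, with $i$ uniform.

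Under $\mathsf P_\theta$, draw $a^*$ uniformly from $\mathcal C_\theta$, and set $y_{(i,j)}=\mathbf 1_{\{a_i^*=j\}}$. A monomial of degree at most $2t$ depends on at most $2t$ coordinates of $a^*$. This proves (S1).

The value of action $a$ is

$$\beta v\Big(1-\frac{\operatorname{dist}(a,a^*)}{n_0}+\frac1{10}\mathbf 1_{\{a\in\mathcal C_1\}}\Big).$$

The separation of the cosets makes $a^*$ the unique maximizer. The discounted probability of entering lock $(i,j)$ is thus $\beta y_{(i,j)}/n_0$, which proves (S2). Finally, $W=\beta v(1+\theta/10)$, which proves (S3). ■

**Proof of Theorem 1(ii).** Let $k=\log_DQ$ and $L=\max\{2,k\}$. The hypotheses give

$$1\le k\le\log Q\le\sqrt D/10,\qquad L\le\min\{2k,1/(1-\alpha)\},\qquad Q\ge D\ge1600.$$

Apply Lemma 2 with $q=\lceil\sqrt D\rceil$ and $d=\lceil3k\rceil\le4k$. There are at least $Q^{3/2}\ge8Q$ keys. The number of successors is at most $8k\sqrt D+1\le D-1$.

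Apply Lemma 3 with $t=\lceil\log(8N)\rceil$. Since $Q\ge16N^2$, we have $t\le\log Q$, and so $40t\le D-1$. The selector has at most $2(16N)^{10}$ actions.

Take $m=\lceil6N/t\rceil$. Since $3\le t\le3N$, we have $m\le2N$ and $N\le mn\le360N$. Hence $c\rho\le r\le\rho$. Also, $D-1\ge\sqrt D$ and $m\le Q$ imply that $\ell\le3k$. Therefore

$$\beta^\ell\Delta=\beta^{\ell+d+1}/10\ge\beta^{8L}/10\ge4^{-8}/10.$$

Proposition 1 now gives the result. The bounds on $\|g\|_\infty$ and $b^*$ quoted in Section 3.1 follow from $r\le\rho$ and (8). ■

## 5. Case Study: Two Actions

Both components in Section 4.4 use many actions. We now show that nearly the same lower bound holds when every decision is binary.

**Theorem 2.** *Suppose that $Q\ge16N^2$ and $\log Q\,(\log\log Q)^2\le1/(1-\alpha)$. For every $(N,Q)$-algorithm, some two-action instance in $\mathcal M(\alpha,C,\eta,3)$ satisfies*

$$\mathsf E\|J^*-\hat J\|_{1,\nu}\ge\frac c{\log^2(2N)(\log\log Q)^2}\cdot\frac{\eta+C/\sqrt N}{(1-\alpha)\log Q}.$$

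*Here too, $\nu$ is a point mass and the transitions may be known in advance.*

Theorem 1(i), with $D=3$, matches the second fraction.

### 5.1. A Two-Action Lock

In this lock, chance picks a coordinate and the controller chooses its new value. The value function turns out to be a mixture of the kernels in Lemma 2, so its norm remains bounded.

**Lemma 4.** *Let $d\ge2$ be a power of two, and put $\lambda=\beta^{1+\log d}$ and $\gamma=d(1-\lambda)/\lambda$. There is a lock with two actions, at most two successors per state, at least $2^{d/2}$ keys, and $v\ge\exp(-\gamma\log d)$.*

**Proof.** A state is a pair $(w,u)$, where $w\in\{0,1\}^d$ and $u$ is a binary string of length at most $\log d$. While $u$ is shorter than $\log d$, a transition appends a fair random bit to it. A string of full length names a coordinate $i$, and we write the state as $(w,i)$. There, action $a\in\{0,1\}$ leads to $(w^{i\leftarrow a},\emptyset)$, in which coordinate $i$ has been set to $a$.

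The entrance is $(0,\emptyset)$. The keys are the states $(\omega,\emptyset)$ for which $\omega$ has exactly $d/2$ ones. There are $\binom d{d/2}\ge2^{d/2}$ of them. The reward at the chosen key is $1-\lambda$.

*Values.* Define the decreasing function

$$F(j)=\prod_{i=1}^j\frac i{i+\gamma},\qquad F(0)=1.$$

Let $\operatorname{dist}_{-i}$ denote Hamming distance with coordinate $i$ omitted. We claim that

$$V(w,\emptyset)=F(\operatorname{dist}(w,\omega)),\qquad V(w,i)=\beta F(\operatorname{dist}_{-i}(w,\omega)),\tag{10}$$

and that the value at each intermediate state is $\beta$ times the average over its two successors.

Bellman's equation holds at $(w,i)$ because $F$ is decreasing. At the key it reads $1=(1-\lambda)+\lambda$. At a state $(w,\emptyset)$ with $\operatorname{dist}(w,\omega)=j\ge1$, it follows from

$$\lambda\Big[\frac jdF(j-1)+\Big(1-\frac jd\Big)F(j)\Big]=\lambda\Big(1+\frac\gamma d\Big)F(j)=F(j).$$

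This proves the claim. In particular,

$$v=F(d/2)\ge\exp\Big(-\gamma\sum_{i\le d/2}\frac1i\Big)\ge\exp(-\gamma\log d).$$

*Features.* Let $U$ have the Beta$(1,\gamma)$ distribution, so that $\mathsf EU^j=F(j)$. The random vectors

$$\varphi(w)=\bigotimes_{i=1}^d\Big(\sqrt{\tfrac{1+U}2},\ (-1)^{w_i}\sqrt{\tfrac{1-U}2}\Big)$$

satisfy $\varphi(w)^\top\varphi(w')=U^{\operatorname{dist}(w,w')}$. Work in the Hilbert space of random vectors with inner product $\mathsf E[\varphi^\top\varphi']$, and set

$$\mathbf z_\omega=\sqrt2\,\varphi(\omega),\qquad\Phi(w,\emptyset)=\frac{\varphi(w)}{\sqrt2},\qquad\Phi(w,i)=\beta\,\frac{\varphi(w^{i\leftarrow0})+\varphi(w^{i\leftarrow1})}{\sqrt2\,(1+U)}.$$

At intermediate states, let $\Phi$ be $\beta$ times its average over the successors.

The distances from $w^{i\leftarrow0}$ and $w^{i\leftarrow1}$ to $\omega$ are $\operatorname{dist}_{-i}(w,\omega)$ and one more than this, in some order. Hence $\langle\Phi,\mathbf z_\omega\rangle$ agrees with (10). Finally, $\|\mathbf z_\omega\|^2=2$ and

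$$\|\Phi(w,i)\|^2=\beta^2\,\mathsf E\frac1{1+U}\le1,$$

so all features have norm at most one. ■

### 5.2. A Two-Action Selector

The next selector offers a choice between a sure reward and a random lock. The sure rewards are arranged so that the value depends on the parity of $y$, while the occupancy remains affine in $y$.

**Lemma 5.** *Let $t\ge1$, and let $n>2t$ be a power of two. For every lock, there is a selector of order $t$ with $n$ locks, two actions, at most two successors per state, and*

$$\Delta=\frac{\beta^{2\log n+1}v}{4n^2},\qquad\sigma\le4n^2\Delta.$$

**Proof.** From the entrance, a fair binary tree of depth $\log n$ leads to a uniform decision state $j\in\{1,\dots,n\}$. Define

$$\tau_j=\frac1n\Big(j-\frac12+\frac{(-1)^j}4\Big)\in\Big(\frac{j-1}n,\frac jn\Big).$$

At state $j$, the action *stop* earns $\beta^{\log n+1}v\tau_j$ and leads to a common absorbing state. The action *continue* leads to the root of a common second fair binary tree, whose $n$ leaves are the lock entrances. All other rewards are zero. There are $3n-1$ selector states.

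Let $s=\sum_iy_i$. The value of continuing is $\beta^{\log n+1}vs/n$, so it is optimal to continue exactly when $j\le s$. The process therefore enters the second tree with probability $s/n$, and the absorbing state with probability $1-s/n$, in each case at a fixed time. This proves (S2).

Let $\mathsf P_\theta$ be uniform on the patterns with $s\equiv\theta\pmod2$. Any $n-1\ge2t$ coordinates are independent fair bits, which proves (S1).

All values lie in $[0,1]$. Since $n$ is even, direct summation gives

$$\frac{W(y)}{\beta^{2\log n+1}v}=\frac1n\sum_{j=1}^n\max\Big\{\tau_j,\frac sn\Big\}=\frac{n^2+s^2}{2n^2}+\frac{\mathbf 1_{\{s\text{ odd}\}}}{4n^2}.$$

The first term on the right is quadratic in $y$, so it has the same mean under both distributions. This gives the stated $\Delta$. The bound on $\sigma$ follows from $0\le W\le\beta^{2\log n+1}v$. ■

### 5.3. Proof of Theorem 2

Put $L=\log Q\,(\log\log Q)^2$, and note that $Q\ge16$. Let $d$ be the least power of two that is at least $4\log Q$. The lock of Lemma 4 has at least $Q^2\ge8Q$ keys. We have $d<8\log Q$ and $1+\log d\le3\log\log Q$. Consequently,

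$$1-\lambda\le\frac{1+\log d}L\le\frac12,\qquad\gamma\log d\le\frac{2d(1+\log d)^2}L\le144.$$

Thus $v\ge c$.

Let $t=\lceil\log(8N)\rceil$, and apply Lemma 5 with the least power of two $n>2t$, so that $n\le4t$. The choice

$$m=\max\{\lceil6N/t\rceil,\ 2^{10}n^4\}$$

meets the conditions of Proposition 1 with $D=3$. Since $n=O(\log(2N))$, we have $mn=O(N+n^5)=O(N)$, and hence $r\ge c\rho$. Both $\ell=\lceil\log m\rceil$ and $\log n$ are $O(\log Q)$, and therefore $O(L)$. It follows that

$$\beta^\ell\Delta\ge c/\log^2(2N).$$

Proposition 1 completes the proof. ■

## 6. Observing the Optimal Actions

In our examples, a sample shows where the optimal policy is, but not what it does there. Supplying this information changes the dependence on the discount factor.

**Theorem 3.** *Suppose that each sampled state $X$ is accompanied by $\mu^*(X)$, and that $N\ge3/(1-\alpha)$. There is an algorithm that queries only the sampled states and satisfies, on every instance in $\mathcal M(\alpha,C,\eta,D)$ and for every $D$,*

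$$\mathsf E\|J^*-\hat J\|_{1,\nu}\le c\,\frac{\eta+C/\sqrt N}{\sqrt{1-\alpha}}.$$

The proof, in Appendix B, adapts standard temporal difference arguments (Schapire and Warmuth, 1996; Tsitsiklis and Van Roy, 1997; Bhandari et al., 2018) to the distribution (1) and a free offset. Combined with Theorem 1, it has two consequences.

1. **Actions save a factor of the horizon.** Let $\eta=0$ and $\epsilon\le C$. With actions, $O(C^2/((1-\alpha)\epsilon^2))$ samples suffice. Without them, a guarantee valid for all $D$ needs order $C^2/((1-\alpha)^2\epsilon^2)$ samples.

2. **Control is essential to the lower bound.** In an MDP with one action, the optimal action is known. For $N\ge3/(1-\alpha)$, no family of policy evaluation problems can therefore establish that the factor $1/(1-\alpha)$ in the RSALP bound is necessary.

## 7. Conclusions

In the range covered by Theorem 1, the guarantee of Bhat et al. (2012) can be improved by the factor $\log_DQ$ and, up to a constant, by no more. Exhaustive lookahead from sampled states is thus an optimal use of model queries in the worst case. Three questions remain open:

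- **Two actions.** Our upper and lower bounds differ by a factor of order $\log^2(2N)(\log\log Q)^2$. We do not know whether a small action space permits a real gain.

- **Small budgets.** The lower bounds extend to $Q<16N^2$ by monotonicity, but we have not determined the exact dependence on $Q$ in that range.

- **Actions and lookahead together.** Theorem 3 uses no lookahead. The exact trade-off between samples with actions and model queries is not settled here.

## A. Proof of Lemma 1

Put $R=4C+2\eta$, so that $|\langle\psi,\mathbf z\rangle+e|\le R$. When $b\ge R$, or when $b\le-R$, all arguments of $\phi$ lie on a half-line where $\phi$ is affine. On each of these ranges, the deviation does not depend on $b$. We may therefore restrict to $|b|\le R$.

Let $X_i$ be the sampled states, and let $\varepsilon_i$ be independent fair signs. We use two standard facts (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9). The expected one-sided uniform deviation of a class is at most twice its Rademacher average. Applying a 1-Lipschitz function to each coordinate does not increase that average. The quantity in the lemma is thus at most

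$$2\,\mathsf E\sup_{\|\mathbf z\|\le2C,\ |b|\le R}\frac1N\sum_{i=1}^N\varepsilon_i\big(\langle\psi(X_i),\mathbf z\rangle+b\big)\le\frac{2(4C+R)}{\sqrt N}\le16\rho.\qquad■$$

## B. Proof of Theorem 3

Write $\|\cdot\|_{2,\pi}$ and $\|\cdot\|_{2,\nu}$ for the weighted Euclidean norms. By Jensen's inequality and (1), every function $f$ satisfies

$$\|\alpha Pf\|_{2,\pi}^2\le\alpha\pi^\top P(f^2)=\|f\|_{2,\pi}^2-(1-\alpha)\|f\|_{2,\nu}^2.$$

Hence $\alpha P$ and its adjoint have norm at most one on $L^2(\pi)$. Let $A=I-\alpha P$, with adjoint $A^*$, and let $\mathcal D(f)=\langle f,Af\rangle_\pi$. The identity

$$2\mathcal D(f)=\|Af\|_{2,\pi}^2+\|f\|_{2,\pi}^2-\|\alpha Pf\|_{2,\pi}^2,$$

together with its counterpart for the adjoint, gives

$$\max\big\{\|Af\|_{2,\pi}^2,\ \|A^*f\|_{2,\pi}^2,\ (1-\alpha)\|f\|_{2,\nu}^2\big\}\le2\mathcal D(f).\tag{11}$$

Define the residual $\delta_{\mathbf z}=A(\tilde J_{\mathbf z,0}-J^*)$. Since $(AJ^*)(x)=g_{x,\mu^*(x)}$, the residual can be evaluated at a sampled state from its optimal action and one query.

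Let $f_{\mathbf z}$ be $\langle\Phi,\mathbf z-\mathbf z^*\rangle$ minus its $\pi$-mean. Put $\mathcal D_{\mathbf z}=\mathcal D(f_{\mathbf z})$, which is convex in $\mathbf z$, and put $e=\tilde J_{\mathbf z^*,b^*}-J^*$. Up to an additive constant, $\delta_{\mathbf z}=Af_{\mathbf z}+Ae$. By (11),

$$\begin{aligned}\operatorname{Var}_\pi(\delta_{\mathbf z})&\le4\mathcal D_{\mathbf z}+8\eta^2,\\ \operatorname{Cov}_\pi(f_{\mathbf z},\delta_{\mathbf z})&=\mathcal D_{\mathbf z}+\langle A^*f_{\mathbf z},e\rangle_\pi\ge\mathcal D_{\mathbf z}-\eta\sqrt{2\mathcal D_{\mathbf z}}\ge\tfrac12\mathcal D_{\mathbf z}-\eta^2.\end{aligned}\tag{12}$$

Let $M=\lfloor N/3\rfloor$, so that $M\ge N/6\ge1/(2(1-\alpha))$. Starting from $\mathbf z=0$, make $M$ updates. Each uses a fresh pair of samples $X,X'$ and sets

$$G=\tfrac12\big(\delta_{\mathbf z}(X)-\delta_{\mathbf z}(X')\big)\big(\Phi(X)-\Phi(X')\big),\qquad\mathbf z'=\mathbf z-G/16.$$

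Conditionally on $\mathbf z$, we have $\mathsf E\langle G,\mathbf z-\mathbf z^*\rangle=\operatorname{Cov}_\pi(f_{\mathbf z},\delta_{\mathbf z})$ and $\mathsf E\|G\|^2\le2\operatorname{Var}_\pi(\delta_{\mathbf z})$. Thus (12) yields

$$\mathsf E\|\mathbf z'-\mathbf z^*\|^2\le\|\mathbf z-\mathbf z^*\|^2-\tfrac1{32}\mathcal D_{\mathbf z}+\tfrac3{16}\eta^2.$$

Let $\bar{\mathbf z}$ be the average of the $M$ points at which updates were made. Summing this inequality and using convexity gives

$$\mathsf E\mathcal D_{\bar{\mathbf z}}\le32C^2/M+6\eta^2=O(\rho^2).\tag{13}$$

Let $\bar\delta$ be the mean of $\delta_{\bar{\mathbf z}}$ over $M$ further samples, and return

$$\hat J=\tilde J_{\bar{\mathbf z},0}-\frac{\bar\delta}{1-\alpha}.$$

Put $u=\tilde J_{\bar{\mathbf z},0}-J^*$. By (1), $\pi^\top\delta_{\bar{\mathbf z}}=(1-\alpha)\nu^\top u$, so

$$\hat J-J^*=(u-\nu^\top u)-\frac{\bar\delta-\pi^\top\delta_{\bar{\mathbf z}}}{1-\alpha}.$$

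The function $u$ differs from $f_{\bar{\mathbf z}}+e$ by a constant. By (11), the first term therefore satisfies

$$\|u-\nu^\top u\|_{1,\nu}\le\|f_{\bar{\mathbf z}}+e\|_{2,\nu}\le\sqrt{\frac{2\mathcal D_{\bar{\mathbf z}}}{1-\alpha}}+\eta.$$

By (12), the mean absolute value of the second term, conditionally on $\bar{\mathbf z}$, is at most

$$\frac1{1-\alpha}\sqrt{\frac{4\mathcal D_{\bar{\mathbf z}}+8\eta^2}M}\le\sqrt{\frac{8\mathcal D_{\bar{\mathbf z}}+16\eta^2}{1-\alpha}}.$$

Taking expectations, and applying Jensen's inequality and (13), proves the theorem. ■
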